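# Least squares cross-validation over all bandwidths in kernel deconvolution: optimality and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square integrable density $f$ of $X$ is estimated from i.i.d. copies of $Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a known characteristic function without zeros. We study least squares cross-validation with no restriction on the bandwidth and no smoothness assumption on $f$. For ordinary smooth errors of any order, and under mild conditions on the kernel, the method is asymptotically optimal provided the bias never vanishes. For regular supersmooth errors of exponent $\gamma$, and kernels whose Fourier transform is nonincreasing on $[0,\infty)$ and comparable to $(1-t)_+^r$, the same holds when $\gamma<1/(2r+1)$. When $\gamma\ge1/(2r+1)$, the integrated squared error diverges in probability faster than any power of $n$. Optimality holds in probability, and almost surely under a weak lower bound on the bias. Kernels of finite order satisfy both bias conditions for every $f$.

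**Validation croisée sans restriction sur la fenêtre en déconvolution : optimalité et seuil exact**

**Résumé.** Pour une densité de carré intégrable, et sous des conditions sur le noyau et le biais, la validation croisée sur toutes les fenêtres est asymptotiquement optimale lorsque le bruit est ordinairement lisse. Pour un bruit superlisse régulier, nous déterminons l'exposant à partir duquel elle échoue. Ce seuil dépend du noyau.

## Version française abrégée

On observe des copies indépendantes de $Y=X+\varepsilon$ et l'on estime la densité $f\in L^2$ de $X$ par l'estimateur à noyau (2). La fenêtre $\hat b$ minimise le critère (3) sur une partie quelconque $\mathcal B_n$ de $]0,\infty[$.

Supposons (A.1), (A.4), et soit (A.2), soit (A.3) avec $\gamma<1/(2r+1)$. Le Théorème 2.1 donne alors
$$ISE(\hat b)\Big/\inf_{b\in\mathcal B_n}ISE(b)\longrightarrow1$$
en probabilité, et presque sûrement sous (A.5).

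Le Théorème 2.2 montre que ce seuil est exact. Sous (A.1) et (A.3) avec $\gamma\ge1/(2r+1)$, si $\mathcal B_n\supset[b_n,1]$ avec $b_n=o((\log n)^{-1/\gamma})$, alors $ISE(\hat b)$ tend vers l'infini en probabilité, plus vite que toute puissance de $n$.

---

## 1. Introduction

We observe the first $n$ terms of an i.i.d. sequence $Y_1,Y_2,\dots$ distributed as
$$Y=X+\varepsilon. \tag{1}$$
Here $X$ has an unknown density $f$, and $\varepsilon$ is independent of $X$ with a known density $h$. The density of $Y$ is $g=f*h$. Write $\Phi_\tau(t)=\int e^{\mathrm ixt}\tau(x)\,dx$ and $\Phi_n(t)=n^{-1}\sum_je^{\mathrm itY_j}$. Given a real symmetric kernel $K\in L^2$ and a bandwidth $b>0$, the estimator of Stefanski and Carroll [13] is
$$f_b(x)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm itx}\,\frac{\Phi_K(bt)\Phi_n(t)}{\Phi_h(t)}\,dt. \tag{2}$$
Its loss is $ISE(b)=\int(f_b-f)^2dx$. Up to a constant, the expected loss is estimated without bias by
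$$CV(b)=\int f_b^2\,dx-\frac1\pi\int_{\mathbb R}\frac{\Phi_K(bt)}{|\Phi_h(t)|^2}\,\alpha_n(t)\,dt,\qquad \alpha_n(t)=\frac1{n(n-1)}\sum_{j\ne k}e^{\mathrm it(Y_j-Y_k)}. \tag{3}$$

Cross-validation for (2) was suggested in [13]. Hesse [9] proved its asymptotic optimality in probability. Youndjé and Wells [16] proved it almost surely, and treated the multivariate problem in [17]. The theorem of [16] requires $\Phi_h(t)\sim ct^{-\beta}$ with $\beta>1$, two moments for $\varepsilon$, and a bounded $f$ with a bounded continuous second derivative. The search is confined to a finite grid of bandwidths within a small power of $n$ of $n^{-1/(2\beta+5)}$, so the order of the best bandwidth has to be nearly known. Supersmooth errors are excluded. For uncontaminated data, by contrast, Stone [14] showed that neither smoothness nor a restricted range is needed when $f$ is bounded.

The closest result of Stone's type in deconvolution that we know is due to Hall and Meister [7, Theorem 4.4]. It concerns a ridge estimator, polynomially decaying $\Phi_h$, and $f$ of Sobolev smoothness greater than $1/2$. Comte, Rozenholc and Taupin [3] cover supersmooth errors with a penalized criterion on a restricted range, and their oracle inequality has a leading constant larger than one. In the Gaussian sequence model, Cavalier, Golubev, Picard and Tsybakov [1] obtain asymptotically exact oracle inequalities for unbiased risk estimation when the singular values decay polynomially. The instability of such criteria in severely ill-posed problems is well known; see Cavalier and Golubev [2], Golubev [5] and, for deconvolution, Kent [10].

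This Note proves a theorem of Stone's type for (3) and locates the point at which it ceases to hold. Under the conditions of Section 2, the theorem covers square integrable densities, arbitrary sets of bandwidths, ordinary smooth errors of every order, and supersmooth errors of exponent $\gamma<1/(2r+1)$. Here $r$ is the order to which $\Phi_K$ vanishes at the end of its support. At and above this exponent, unrestricted cross-validation is inconsistent for every $f\in L^2$. To our knowledge, both the optimality of (3) for some supersmooth errors and the threshold are new.

Section 2 states the two theorems, and Sections 3 and 4 prove them.

## 2. The optimality result and its converse

We regard $m=\Phi_K$ and $w=|\Phi_h|^{-2}$ as functions on $[0,\infty)$. Throughout, $m$ is right-continuous and $m(0)=1$. The kernel has *finite order* if $|1-m(t)|\ge ct^q$ near $0$ for some $c,q>0$. The integrated squared bias is
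$$B(b)=\frac1\pi\int_0^\infty(1-m(bt))^2|\Phi_f(t)|^2dt .$$
We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$. The assumptions are as follows, with (A.2) and (A.3) being alternatives.

**(A.1)** $f\in L^2$, and $\Phi_h$ has no real zero.

**(A.2)** *Ordinary smooth case.* For some $\beta>0$, $w(t)\asymp(1+t)^{2\beta}$. The function $m$ is locally of bounded variation, and $\bar m(t)=\sup_{s\ge t}|m(s)|$ satisfies $\int_0^\infty(1+t)^{2\beta}\bar m(t)\,dt<\infty$. Either $m$ is nonincreasing or $K$ has finite order.

**(A.3)** *Supersmooth case.* For some $\gamma>0$ and all large $t$, $w$ is continuously differentiable with $w'(t)/w(t)\asymp t^{\gamma-1}$. The function $m$ is nonincreasing, vanishes on $[1,\infty)$, and satisfies $m(t)\asymp(1-t)^r$ on $[0,1)$ for some $r\ge0$.

**(A.4)** $B(b)>0$ for every $b>0$.

**(A.5)** For some $\kappa>0$, $B(b)\ge\exp(-b^{-\kappa})$ for all small $b$.

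*Remark 1.* If $K$ has finite order, then (A.4) and (A.5) hold for every $f\in L^2$. Indeed $\Phi_f\ne0$ near $0$, so $B>0$ and $B(b)\gtrsim b^{2q}$ for $b\le1$. For the sinc kernel, $m=1_{[0,1)}$, (A.4) says that $f$ is not band-limited, and (A.5) still allows densities as smooth as the normal one.

*Remark 2.* The errors of [16] satisfy (A.2). So do its kernels, provided its condition $\int t^{2\beta}|m(t)|\,dt<\infty$ holds with $\bar m$ in place of $|m|$. This is the only respect in which we assume more. The condition on $w$ in (A.3) holds for the stable laws of index $\gamma$, and for their convolutions with gamma or Laplace laws.

**THEOREM 2.1.** *Assume* (A.1), (A.4), *and either* (A.2), *or* (A.3) *with $\gamma<1/(2r+1)$. Let $\mathcal B_n$ be arbitrary nonempty subsets of $(0,\infty)$, possibly the whole half-line. Let $\hat b\in\mathcal B_n$ satisfy $CV(\hat b)\le\inf_{\mathcal B_n}CV+1/n$. Then*
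$$\frac{ISE(\hat b)}{\inf_{b\in\mathcal B_n}ISE(b)}\longrightarrow1$$
*in probability. If* (A.5) *also holds, the convergence is almost sure.*

The proof also shows that $CV$ attains its minimum on $(0,\infty)$ with probability tending to one. Under (A.5) it does so almost surely for all large $n$.

**THEOREM 2.2.** *Assume* (A.1), *and* (A.3) *with $\gamma\ge1/(2r+1)$. Let $0<b_n=o((\log n)^{-1/\gamma})$, and let $\hat b>0$ satisfy $CV(\hat b)\le\inf_{[b_n,1]}CV+1$. Then for every $A>0$,*
$$n^{-A}\,ISE(\hat b)\longrightarrow\infty\quad\text{in probability.}$$

Theorem 2.2 applies to any minimizer of $CV$ over a set containing $[b_n,1]$. It makes no claim about local minima, or about searches that stop at bandwidths of order $(\log n)^{-1/\gamma}$. For the usual kernels the thresholds are as follows.

| Kernel | $r$ | Optimality under (A.1), (A.3), (A.4) |
|---|---|---|
| sinc | $0$ | if and only if $\gamma<1$ |
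| Fejér, de la Vallée-Poussin | $1$ | if and only if $\gamma<1/3$ |
| $\Phi_K(t)=(1-t^2)_+^3$ | $3$ | if and only if $\gamma<1/7$ |

With Cauchy or normal errors, every kernel in (A.3) fails. With stable errors of index $1/2$, the sinc kernel succeeds and the others in the table fail.

The exponent has a simple source. For $\gamma<1$, the standard deviation of the quadratic part of $CV(b)$, divided by the integrated variance of $f_b$, has order $b^{\theta/2}$, where
$$\theta=1-(2r+1)\gamma .$$

## 3. Proof of Theorem 2.1

### 3.1. Notation and identities

From now on, an integral written without a differential is taken in $t$ against $dt/\pi$, over $(0,\infty)$ unless a range is shown. The norms $\|\cdot\|_p$ refer to this measure, while $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $\mathbb R$. We write $[Z]_p=(E|Z|^p)^{1/p}$ and $\psi_b(t)=\psi(bt)$. Constants may depend on $f$, $h$, $K$ and on fixed parameters such as $p$, but not on $n$, $b$ or $T$.

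Under (A.2) we set $\gamma=r=0$. Define
$$W(T)=\int_0^Tw,\qquad \rho(T)=W(T)(1+T)^{-\gamma r},\qquad F(T)=\int_T^\infty|\Phi_f|^2,$$
$$V_n(b)=\frac1n\int m_b^2w,\qquad R_n(b)=B(b)+V_n(b).$$

Assume (A.3), let $T$ be large, and write $t=T-xT^{1-\gamma}\in[T/2,T)$. Integrating $w'/w$, and using the condition on $m$, we get
$$e^{-Cx}\le w(t)/w(T)\le e^{-cx},\qquad m(t/T)\asymp x^rT^{-\gamma r}. \tag{4}$$
Moreover $w$ is eventually increasing, and $\log w(T)\asymp T^\gamma$ for large $T$. It follows that, for $T\ge1$,
$$\sup_{[0,T]}w\lesssim w(T),\qquad W(T)\asymp w(T)T^{1-\gamma}, \tag{5}$$
$$W(T/2)\lesssim W(T)e^{-cT^\gamma},\qquad \int m_{1/T}\,w\asymp W(T)T^{-\gamma r},\qquad nV_n(1/T)\asymp W(T)T^{-2\gamma r}. \tag{6}$$
Under (A.2), (5) holds as well. In that case $W(T)\asymp T(1+T)^{2\beta}$ for all $T>0$. Since $m\ge1/2$ near $0$, we then have $W(s/b)\lesssim nV_n(b)$ for each fixed $s$.

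Put $e_j(t)=e^{\mathrm itY_j}-\Phi_g(t)$ and
$$\xi=\frac1n\sum_je_j,\qquad u=\frac1{n(n-1)}\sum_{j\ne k}e_j\bar e_k,\qquad \ell=w\operatorname{Re}(\xi\overline\Phi_g).$$
Expanding the squares gives
$$\alpha_n-u=|\Phi_g|^2+2\operatorname{Re}(\xi\overline\Phi_g),\qquad |\Phi_n|^2=\frac1n+\frac{n-1}n\alpha_n,\qquad |\xi|^2=\frac1n+\frac{n-1}nu-\frac{\alpha_n-u}n. \tag{7}$$
We have $|\xi|\le2$ and $w|\Phi_g|=w^{1/2}|\Phi_f|$. With the Cauchy–Schwarz inequality, this yields
$$|\alpha_n-u|\le5|\Phi_g|,\qquad \int_0^Tw|\alpha_n-u|\lesssim W(T)^{1/2}. \tag{8}$$
Finally, by Parseval's identity,
$$CV(b)=\int m_b^2w|\Phi_n|^2-2\int m_bw\alpha_n. \tag{9}$$

### 3.2. Moment bounds

We use two standard inequalities, for a fixed $p\ge4$.

The first is Rosenthal's inequality for degenerate $U$-statistics (see [4]). If $H$ is bounded and symmetric with $EH(x,Y)=0$ for all $x$, then, writing $H=H(Y_1,Y_2)$ on the right,
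$$E\Big|\sum_{j<k\le n}H(Y_j,Y_k)\Big|^p\le C_p\Big\{n^p(EH^2)^{p/2}+n^{1+p/2}E\big(E[H^2\mid Y_1]\big)^{p/2}+n^2E|H|^p\Big\}. \tag{10}$$

The second is Kolmogorov's chaining bound. Let $Z$ be a process with continuous paths on an interval, and let $G$ be a function whose values lie in an interval of length $\Delta$. If $[Z(x)-Z(y)]_p\le A|G(x)-G(y)|^{1/2}$ for all $x,y$, then
$$\big[\sup_{x,y}|Z(x)-Z(y)|\big]_p\le C_pA\Delta^{1/2}. \tag{11}$$
This follows from [15, Theorem 2.2.4], since the $\delta$-packing numbers of the semimetric $|G(x)-G(y)|^{1/2}$ are at most $1+\Delta/\delta^2$.

Under (A.2) put $\eta_n=n^{1-p/2}$ and $\omega=1/4$. Under (A.3) put $\eta_n=n^{2-p}$ and $\omega=(1-\gamma)/2$.

**LEMMA 3.1.** *Assume* (A.1), *and* (A.2) *or* (A.3). *Let $a$ be a real bounded measurable function vanishing outside $[0,T]$, where $T\ge1$. Then*
$$E\Big|n\int au\Big|^2\lesssim\|a\|_2^2,\qquad E\Big|n\int au\Big|^p\lesssim\|a\|_2^p+\eta_n\|a\|_1^{p-2}\|a\|_2^2, \tag{12}$$
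$$\Big[\int a\ell\Big]_p\lesssim(T^{-\omega}+n^{-1/4})\,(W(T)/n)^{1/2}\,\|a\Phi_f\|_2. \tag{13}$$

*Proof.* Since $\|g\|_{L^2}\le\|f\|_{L^2}$, the density of $Y_1-Y_2$ is bounded. Under (A.3), $\Phi_g$ is integrable, so $g$ itself is bounded.

Let $\Gamma_a(x)=\int a(t)\cos(tx)$. Then $|\Gamma_a|\le\|a\|_1$ and $\|\Gamma_a\|_{L^2}=\|a\|_2$. We have
$$n\int au=\frac2{n-1}\sum_{j<k}H_a(Y_j,Y_k), \tag{14}$$
where
$$H_a(x,y)=\Gamma_a(x-y)-E\Gamma_a(x-Y)-E\Gamma_a(Y-y)+E\Gamma_a(Y_1-Y_2).$$
Thus $|H_a|\le4\|a\|_1$ and $EH_a^2\le E\Gamma_a(Y_1-Y_2)^2\lesssim\|a\|_2^2$. This proves the first bound in (12), and shows that
$$E\big(E[H_a^2\mid Y_1]\big)^{p/2}\le E|H_a|^p\lesssim\|a\|_1^{p-2}\|a\|_2^2 .$$
When $g$ is bounded we also have $\sup_xEH_a(x,Y)^2\lesssim\|a\|_2^2$. The second bound in (12) now follows from (10).

Next, $\int a\ell$ is the centered empirical mean of
$$\varphi(x)=\int aw\operatorname{Re}(e^{\mathrm itx}\overline\Phi_g).$$
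By the Cauchy–Schwarz inequality, Parseval's identity and (5),
$$\sup|\varphi|\le W(T)^{1/2}\|a\Phi_f\|_2,\qquad \|\varphi\|_{L^2}^2\lesssim W(T)T^{\gamma-1}\|a\Phi_f\|_2^2 .$$
Under (A.2) we use $E\varphi(Y)^2\le\|g\|_{L^2}\|\varphi\|_{L^2}\sup|\varphi|$. Under (A.3) we use $E\varphi(Y)^2\le\|\varphi\|_{L^2}^2\sup g$. Rosenthal's inequality for sums bounds the left side of (13) by a constant times
$$n^{-1/2}(E\varphi(Y)^2)^{1/2}+n^{-1+1/p}\sup|\varphi| ,$$
which gives (13). ∎

### 3.3. A reference frequency

For the rest of Section 3 the hypotheses of Theorem 2.1 are in force, so $\theta>0$ and $\gamma<1$.

Under (A.2), choose $s_1\ge1$ with $\bar m(s_1)\le1/2$. Under (A.3), let $s_1=\inf\{t:m(t)\le1/2\}\in(0,1]$. In both cases there is a constant $C_0$ such that
$$F(s_1/b)\le4B(b),\qquad W(s_1/b)\le C_0\,nV_n(b)\qquad(b>0). \tag{15}$$
Put $R_n^*=\inf_{b>0}R_n(b)$, and define $S_n$ by $W(S_n)=2C_0nR_n^*$.

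**LEMMA 3.2.** *We have $R_n^*\to0$, $S_n\to\infty$ and $F(S_n)\le8R_n^*$. For large $n$, $S_n\lesssim n$ and $n^{-1/4}\lesssim S_n^{-\omega}$. If $K$ has finite order, then $1/R_n^*\lesssim S_n^{2q}$. Under* (A.5), *$S_n\ge(\log n)^c$ for some $c>0$ and all large $n$.*

*Proof.* By dominated convergence, $B$ is continuous, tends to $0$ at $0$, and tends to $\|f\|_{L^2}^2$ at infinity. By (A.4), it is therefore bounded away from zero on each $[\delta,\infty)$. Also $V_n(b)\to\infty$ as $b\to0$. Hence $0<R_n^*\to0$.

Choose $b_n^*$ with $R_n(b_n^*)\le2R_n^*$. Then $b_n^*\to0$. By (15), $S_n\ge s_1/b_n^*\to\infty$ and $F(S_n)\le8R_n^*$.

The bound $W(S_n)\lesssim n$ gives $S_n\lesssim n$, and $S_n\lesssim(\log n)^{1/\gamma}$ under (A.3). In both cases $n^{-1/4}\lesssim S_n^{-\omega}$.

For a kernel of finite order, $R_n^*\gtrsim B(b_n^*)\gtrsim(b_n^*)^{2q}\gtrsim S_n^{-2q}$. Under (A.5),
$$\exp\{-(S_n/s_1)^\kappa\}\le B(b_n^*)\lesssim W(S_n)/n .$$
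Since $\log W(S_n)\lesssim S_n$, this gives $\log n\lesssim S_n^\kappa+S_n$. ∎

### 3.4. Reduction to a uniform bound

Let $N$ be the largest power of $2$ not exceeding $n$, and put $S=S_N$ and $R^*=R_N^*$. We take $n$ so large that $S\ge1$. Note that
$$W(S)/N\asymp R^*\le R_N(b)\le2R_n(b). \tag{16}$$
For a function $\psi$ define
$$L_\psi(b)=\int(\psi_b-1_{[0,S]})\,\ell,\qquad Q_\psi(b)=\int\psi_b\,wu .$$
In the rest of this section, convergence of random variables is in probability, and is almost sure when (A.5) holds.

**PROPOSITION 3.3.** *For $\psi=m$ and for $\psi=m^2$,*
$$\sup_{b>0}\frac{|L_\psi(b)|+|Q_\psi(b)|}{R_n(b)}\longrightarrow0 .$$

We first deduce the theorem, by the usual comparison of $CV$ with $ISE$ [8,14]. Let $c_n=\|f\|_{L^2}^2+2\int_0^S\ell$, which does not depend on $b$. Parseval's identity gives
$$ISE(b)=B(b)-2\int m_b(1-m_b)\ell+\int m_b^2w|\xi|^2 .$$
With (7)–(9) and the Cauchy–Schwarz inequality, we obtain
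$$ISE=R_n-2L_m+2L_{m^2}+\frac{n-1}nQ_{m^2}+O\big((V_n/n)^{1/2}\big),\qquad CV+c_n=ISE-2L_m-2Q_m .$$
Here $(V_n/n)^{1/2}\le R_n(nR_n^*)^{-1/2}$, and $nR_n^*\to\infty$ by Lemma 3.2. The proposition therefore yields
$$\sup_{b>0}\Big|\frac{ISE(b)}{R_n(b)}-1\Big|\to0,\qquad \Delta_n:=\sup_{b>0}\frac{|CV(b)+c_n-ISE(b)|}{ISE(b)}\to0. \tag{17}$$
For every $b\in\mathcal B_n$,
$$(1-\Delta_n)\,ISE(\hat b)\le(1+\Delta_n)\,ISE(b)+1/n .$$
Since $n\inf_{b>0}ISE(b)\to\infty$, Theorem 2.1 follows.

The existence of a minimizer also follows from (17). Indeed $CV$ is continuous and $R_n^*\to0$, while $R_n(b)$ tends to $\infty$ as $b\to0$ and has lower limit at least $\|f\|_{L^2}^2$ as $b\to\infty$.

### 3.5. Proof of Proposition 3.3

We write the kernel as a mixture of sharp frequency cut-offs. Fix $s\ge s_1$, taking $s=1$ under (A.3), and put $\psi^s=\psi1_{[0,s)}$. There is a finite signed measure $\nu$ on $(0,s]$ with $\psi^s(t)=\nu((t,\infty))$. Define
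$$U(T)=\int_0^Twu,\qquad M(T)=\int_S^{\max(S,T)}\ell,\qquad \Lambda(b)=\int_0^S(1-\psi^s_b)\,\ell .$$
These processes have continuous paths. By Fubini's theorem,
$$Q_{\psi^s}(b)=\int U(x/b)\,\nu(dx),\qquad L_{\psi^s}(b)=\int M(x/b)\,\nu(dx)-\Lambda(b). \tag{18}$$

We shall need the bound
$$\int\rho(x/b)\,|\nu|(dx)\lesssim NV_N(b)\qquad(b>0). \tag{19}$$
Under (A.2) it follows from $W(s/b)\lesssim NV_N(b)$. Under (A.3) we have $|\nu|\le-2\,dm$. For $T=1/b\ge1$, splitting at $x=1/2$ bounds the left side by a constant times $W(T/2)+T^{-\gamma r}\int m_bw$, and (6) applies. For $T<1$ the left side is $O(T)$, and the right side is at least $cT$.

Under (A.2) put $T^*=\infty$. Under (A.3) put $T^*=N^\chi$, where
$$\chi(1-\gamma)>2,\qquad \chi\gamma r<1. \tag{20}$$
Such a $\chi$ exists because $\theta>0$. Consider
$$Z_1=\sup_{T<T^*}\frac{N|U(T)|}{\rho(T)+W(S)},\qquad Z_2=\sup_{T\ge S}\frac{N|M(T)|}{\rho(T)},\qquad Z_3=\sup_{b>0}\frac{|\Lambda(b)|}{R_N(b)} .$$
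In Steps 1–3 we take $n=N$ and prove that for every $A>0$ there is a $p$ such that
$$EZ_1^p+EZ_2^p+EZ_3^p\lesssim S^{-A}. \tag{21}$$

*Step 1: the quadratic term.* Let $T\ge1$, let $I\subset[0,T]$ be an interval, and put $x=\int_Iw\le W(T)$. For $a=w1_I$ we have $\|a\|_1=x$ and, by (5), $\|a\|_2^2\lesssim xW(T)T^{\gamma-1}$. By (12),
$$E\Big|N\int_Iwu\Big|^p\lesssim(xW(T))^{p/2}\big(T^{-(1-\gamma)p/2}+\eta_NT^{\gamma-1}\big).$$
Applying (11) with $G=W$ gives
$$E\sup_{t\le T}|NU(t)|^p\lesssim W(T)^p\big(T^{-(1-\gamma)p/2}+\eta_NT^{\gamma-1}\big). \tag{22}$$

Under (A.2), use (22) at $T=2^iS$, $i\ge0$. The denominator in $Z_1$ is at least $W(S)$ on $[0,S]$, and at least $cW(T)$ on $[T/2,T]$. Summing over $i$ gives
$$EZ_1^p\lesssim S^{-p/2}+N^{1-p/2}.$$

Under (A.3), use (22) at $T=S+i\le T^*+1$, $i\ge0$. The denominator is at least $\rho(S)$ on $[0,S]$. Since $\gamma<1$, it is at least $c\rho(T)$ on $[T-1,T]$. Hence
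$$EZ_1^p\lesssim\sum_T\big(T^{-\theta p/2}+N^{2-p}T^{\gamma rp}\big)\lesssim S^{1-\theta p/2}+N^{2+\chi-p(1-\chi\gamma r)} .$$
By (20) and $S\lesssim N$, both bounds are $O(S^{-A})$ for large $p$.

*Step 2: the linear term above $S$.* Define $T_i$ by $W(T_i)=2^iW(S)$. Apply (13) to indicators of subintervals of $[S,T_i]$, and then (11) with $G=F$. Using Lemma 3.2 and (16), we get
$$\big[\sup_{S\le T\le T_i}|M(T)|\big]_p\lesssim S^{-\omega}2^{i/2}R^* .$$
By (5) and the assumptions on $w$, the function $\rho/W^{3/4}$ is comparable on $[1,\infty)$ to a nondecreasing function. So for $i\ge1$ and $T\in[T_{i-1},T_i]$,
$$\rho(T)/N\gtrsim2^{3i/4}\rho(S)/N\gtrsim2^{3i/4}S^{-\gamma r}R^* .$$
Summing over $i$ gives $[Z_2]_p\lesssim S^{-(\omega-\gamma r)}$. The exponent $\omega-\gamma r$ equals $1/4$ under (A.2) and $\theta/2$ under (A.3), so it is positive.

*Step 3: the linear term below $S$.* We order the bandwidths by a majorant of the bias, an idea from Kneip's theory of ordered smoothers [11]. Let $\mu(t)=|\nu|((0,t])$ and $G(b)=\int\mu_b^2|\Phi_f|^2$. Then $G$ is bounded and nondecreasing. For $b<b'$,
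$$(\psi^s_b-\psi^s_{b'})^2\le(\mu_{b'}-\mu_b)^2\le\mu_{b'}^2-\mu_b^2 .$$
Also $|1-\psi^s|\lesssim|1-m|$, because $s\ge s_1$. Hence (13), with $T=S$, gives
$$[\Lambda(b)-\Lambda(b')]_p\lesssim S^{-\omega}\big(R^*|G(b)-G(b')|\big)^{1/2},\qquad [\Lambda(b)]_p\lesssim S^{-\omega}\big(R^*B(b)\big)^{1/2}.$$

Consider the nonempty intervals among $J_i=\{b:iR^*\le G(b)<(i+1)R^*\}$, $i\ge0$, and put $B_i=\inf_{J_i}B$. By (11),
$$\big[\sup_{J_i}|\Lambda|\big]_p\lesssim S^{-\omega}\big(R^*(R^*+B_i)\big)^{1/2}.$$
On $J_i$ we have $R_N\ge(R^*+B_i)/2$. Therefore
$$EZ_3^p\lesssim S^{-\omega p}\sum_i(1+B_i/R^*)^{-p/2}.$$
If $m$ is nonincreasing, then $\mu=1-\psi^s$, so $G\lesssim B$ and $B_i\gtrsim iR^*$. The sum is then bounded. If $K$ has finite order, the sum has $O(1/R^*)=O(S^{2q})$ terms, each at most one. Taking $p$ large completes the proof of (21).

*Step 4: all sample sizes.* A sequence of $U$-statistics with a fixed kernel is a reverse martingale for the exchangeable filtration [12, Chapter 5]. So, with $N$ held fixed, each $Z_i$ is a nonnegative reverse submartingale in $n\ge N$. Doob's inequality and (21) give
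$$P\big(\max_{N\le n<2N}Z_i>\delta\big)\lesssim\delta^{-p}S_N^{-A}.$$
This tends to zero by Lemma 3.2. Under (A.5) it is summable over $N=2^j$ when $A$ is large. Thus $Z_1,Z_2,Z_3\to0$.

*Step 5: frequencies beyond $T^*$, under* (A.3). Here we use the spacings of the sample. Since $w$ is eventually increasing, the second mean value theorem gives
$$\Big|\int_0^Tw(t)\cos(tx)\Big|\lesssim1+w(T)/|x| .$$
Put $D_N=\sum_{j<k\le2N}|Y_j-Y_k|^{-1}$. By (8), for $N\le n<2N$ and $T\ge T^*$,
$$|U(T)|\lesssim W(T)^{1/2}+w(T)N^{-2}D_N .$$
Since $Y_1-Y_2$ has a bounded density, subadditivity gives $ED_N^v\lesssim N^2$ for each $v\in(0,1)$. Fix $\delta>0$ and take $v>2/(2+\delta)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $D_N\le N^{2+\delta}$ for all large $N=2^j$. Using (5) and $W(T)\gtrsim e^{cT^\gamma}$, we then have
$$\sup_{T\ge T^*}\frac{N|U(T)|}{\rho(T)}\lesssim o(1)+N^{1+\delta-\chi(1-\gamma-\gamma r)} .$$
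By (20), the exponent is negative for small $\delta$. So under either (A.2) or (A.3),
$$Z_1':=\sup_{T>0}\frac{N|U(T)|}{\rho(T)+W(S)}\longrightarrow0 .$$
Combining (16), (18) and (19), we conclude that
$$\sup_{b>0}\frac{|L_{\psi^s}(b)|+|Q_{\psi^s}(b)|}{R_n(b)}\lesssim Z_1'+Z_2+Z_3\longrightarrow0. \tag{23}$$
Under (A.3) we have $\psi^s=\psi$, and the proof is complete.

*Step 6: the tail of $m$, under* (A.2). In this step the constants do not depend on $s$. Put $\bar m^s(t)=\bar m(\max(s,t))$ and
$$\delta_s=\int_0^\infty(1+t)^{2\beta}\bar m^s(t)\,dt .$$
Then $\bar m(s)\le\delta_s$, and $\delta_s\to0$ as $s\to\infty$ by dominated convergence. A change of variable gives $\int\bar m^s_bw\lesssim\delta_sW(1/b)\lesssim\delta_s\,nV_n(b)$.

On the event $\{Z_1'\le1\}$, (7) gives
$$\int_0^Tw\,(|\xi|^2+1/n)\lesssim\frac{W(T)+W(S)}n\qquad\text{for all }T>0 .$$
Integrating this over the level sets of the nonincreasing function $\bar m^s_b$, and using (16), we get
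$$\int\bar m_b^s\,w\,(|\xi|^2+1/n)\lesssim\frac1n\Big(\int\bar m^s_bw+\bar m(s)W(S)\Big)\lesssim\delta_sR_n(b).$$
Both $|\psi-\psi^s|$ and its square are $\lesssim\bar m^s1_{[s,\infty)}$. Also $|u|\lesssim|\xi|^2+1/n$ and $|\ell|\le w^{1/2}|\xi||\Phi_f|$. With (15), on the same event and for all $b$,
$$|Q_\psi(b)-Q_{\psi^s}(b)|\lesssim\delta_sR_n(b),$$
$$|L_\psi(b)-L_{\psi^s}(b)|\lesssim\big(\delta_sR_n(b)F(s/b)\big)^{1/2}\lesssim\delta_s^{1/2}R_n(b).$$
Let $n\to\infty$ in (23), and then $s\to\infty$ through the integers. This proves Proposition 3.3, and hence Theorem 2.1. ∎

## 4. Proof of Theorem 2.2

Now $\theta\le0$. Sections 3.1 and 3.2 remain valid. Choose $\tau=\tau_n$ such that
$$\tau^\gamma/\log n\to\infty,\qquad \tau b_n\to0,\qquad \tau\le(\log n)^{2/\gamma}.$$
Then $e^{-c\tau^\gamma}=o(n^{-A})$ for all $c,A>0$. Recall also that $|\Phi_g(t)|\le|\Phi_h(t)|\lesssim e^{-c|t|^\gamma}$.

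Put $T_i=4^i\tau$. We claim that there is a $p_0>0$ such that, for every fixed $J$,
$$\liminf_{n\to\infty}P\big\{CV(1/T_i)\le-V_n(1/T_i)\text{ for some }1\le i\le J\big\}\ge1-(1-p_0)^J. \tag{24}$$
When $i$ is understood, we write $T=T_i$, $b=1/T$, $d=T^{1-\gamma}$ and $y=w(T)T^{-\gamma r}$.

*Step 1: proof of* (24) *for $\gamma<1$.* Let
$$a_i=\big(2m_b-(1-1/n)m_b^2\big)\,w\,1_{[T/2,T]} .$$
By (7)–(9),
$$CV(b)=V_n(b)-\int a_iu+O\big(W(T/2)+W(T)^{1/2}\big).$$
By (6) and the choice of $\tau$, the remainder is $o(V_n(b))$. So for large $n$ the event in (24) occurs as soon as $\int a_iu\ge3V_n(1/T_i)$ for some $i$.

By (4), $\|a_i\|_\infty\lesssim y$ and $\|a_i\|_2^2\lesssim y^2d$, while $a_i\gtrsim y$ on $[T-2d,T-d]$. Let $H_i=H_{a_i}$ as in (14), and $\sigma_i^2=EH_i^2$. Extending the $a_i$ evenly to $\mathbb R$, we have
$$EH_iH_j=\frac1{4\pi^2}\iint_{\mathbb R^2}a_i(t)a_j(t')\big|\Phi_g(t-t')-\Phi_g(t)\overline{\Phi_g(t')}\big|^2dt\,dt' .$$
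The integrand is nonnegative. The modulus is at least $1/2$ when $t,t'$ are large and $|t-t'|$ is below a fixed small number. Since $d\to\infty$, this gives $\sigma_i^2\gtrsim y^2d$. The reverse bound follows from $\sigma_i^2\lesssim\|a_i\|_2^2$. Hence, by (5) and (6),
$$nV_n(1/T_i)\asymp\sigma_iT_i^{\theta/2}\lesssim\sigma_i, \tag{25}$$
with constants independent of $i$ and $J$.

For $i\ne j$, both $|t-t'|$ and $|t|$ exceed $\tau$ on the support of the integrand. Since $\|a_i\|_1\lesssim T_i^{1/2}\sigma_i$, we get $EH_iH_j=o(\sigma_i\sigma_j)$.

We now use Hall's central limit theorem [6, Theorem 1]. Let $H$ be a symmetric square integrable kernel depending on $n$, with $EH(x,Y)=0$, and put $H^{(2)}(x,x')=E[H(x,Y)H(x',Y)]$. The theorem states that if
$$E(H^{(2)})^2+n^{-1}EH^4=o\big((EH^2)^2\big),$$
then $\sum_{j<k}H(Y_j,Y_k)$ is asymptotically normal with mean $0$ and variance $n^2EH^2/2$.

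Take $H=\sum_{i\le J}\lambda_iH_i/\sigma_i$ with fixed $\lambda_i$ such that $\sum\lambda_i^2=1$. Then $EH^2\to1$. For fixed $J$ we have $\sup|H|=O(\tau^{1/2})$, so $n^{-1}EH^4=O(\tau/n)\to0$.

The integral operator with kernel $H_i$ on $L^2(g\,dx)$ is the compression, to functions of mean zero, of the operator with kernel $\Gamma_{a_i}(x-x')$. By Parseval's identity, its norm is at most
$$\|a_i\|_\infty\sup g\lesssim\sigma_id^{-1/2}.$$
So the operator norm of $H$ tends to zero, and $E(H^{(2)})^2\le\|H\|_{\mathrm{op}}^2\,EH^2\to0$.

By (14) and the Cramér–Wold device, the variables $n\int a_iu/(\sqrt2\,\sigma_i)$, $i\le J$, converge jointly to independent standard normal variables. Together with (25), this proves (24).

*Step 2: proof of* (24) *for $\gamma\ge1$.* Since $0\le m\le1$, (7) and (9) give
$$CV(b)\le\int m_bw\Big(\frac2{n-1}-|\Phi_n|^2\Big).$$
Fix $\delta>0$ such that $\operatorname{Re}\Phi_g\ge1/2$ on $[-\delta,\delta]$. Let $I_i=[T-2\delta d,\,T-\delta d]$, which has length at most $\delta$. Put
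$$\varphi_i(x)=\frac1{|I_i|}\int_{I_i}\cos(tx)\,dt,\qquad \zeta_i=n^{-1/2}\sum_{k\le n}\varphi_i(Y_k).$$
By (4)–(6), $m_bw\gtrsim y$ on $I_i$ and $\int m_bw\asymp yd$. By Jensen's inequality, the average of $|\Phi_n|^2$ over $I_i$ is at least $\zeta_i^2/n$. Hence, with $c>0$ independent of $i$ and $J$,
$$CV(b)\le\frac{4-c\zeta_i^2}n\int m_bw .$$
The right side is at most $-V_n(b)$ when $\zeta_i^2\ge5/c$.

Now $|\varphi_i|\le1$ and $E\varphi_i(Y)=o(n^{-1/2})$. Moreover $E\varphi_i(Y)\varphi_j(Y)$ is the average over $I_i\times I_j$ of
$$\tfrac12\operatorname{Re}\{\Phi_g(t-t')+\Phi_g(t+t')\}.$$
This average tends to $0$ for $i\ne j$, and is at least $1/4-o(1)$ for $i=j$. By Lindeberg's theorem, the variables $\zeta_i/(\operatorname{Var}\zeta_i)^{1/2}$ converge jointly to independent standard normal variables. This proves (24).

*Step 3: conclusion.* For fixed $J$ and large $n$, each $1/T_i$ lies in $[b_n,1]$. Since $w(T_i)\ge w(\tau)e^{c\tau^\gamma}$, (5) and (6) also give $V_n(1/T_i)\ge w(\tau)+1$. As $J$ is arbitrary in (24),
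$$P\{CV(\hat b)\le-w(\tau)\}\to1 .$$
But $CV(b)\ge-2W(1/b)$ for every $b$, and $W(\tau/2)=o(w(\tau))$. Therefore $\hat T=1/\hat b$ exceeds $\tau/2$ with probability tending to one.

It remains to bound $\|f_{\hat b}\|_{L^2}$ from below. By (7) and (8),
$$n|\Phi_n|^2=1+(n-1)u+o(1)$$
uniformly on $[\tau/16,\infty)$. By (12) and Chebyshev's inequality, for large $n$ and all $j$ with $2^j\ge\tau/16$,
$$P\Big\{n\int_{2^j}^{2^{j+1}}|\Phi_n|^2<\frac{2^j}{2\pi}\Big\}\lesssim2^{-j}.$$
The probability that any of these events occurs is thus $O(1/\tau)$.

Suppose that none occurs and that $\hat T>\tau/2$. Then one of these dyadic intervals lies in $[\hat T/8,\hat T/2]$. On it, $m_{\hat b}\ge m(1/2)>0$ and $w\ge w(\tau/16)$. So, with probability tending to one,
$$\|f_{\hat b}\|_{L^2}^2=\int m_{\hat b}^2\,w\,|\Phi_n|^2\gtrsim\frac{w(\tau/16)}n\ge\frac{e^{c\tau^\gamma}}n .$$
The right side grows faster than every power of $n$. Since $ISE(\hat b)\ge\frac12\|f_{\hat b}\|_{L^2}^2-\|f\|_{L^2}^2$, the theorem is proved. ∎
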